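# Joint Feature Screening under Identifiability Alone, in Less than One Pass over the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening method should find features that matter only jointly, tolerate collinearity, and cost no more than marginal screening. We give a method with all three properties. Its design assumption is that every small model leaves unexplained a fixed fraction of the signal it omits. The irrelevant features may be arbitrarily collinear among themselves. In the normal linear model with $n$ observations, $p$ features and $q$ relevant ones, the method retains all relevant features in a set of size $O(q)$ at the minimax signal strength $\sqrt{\log p/n}$. A further step then recovers the true model. The exact sparse maximum likelihood estimator has no such guarantee. In generalized linear models, a signal of order $\sqrt{(\log p+q\log^2 n)/n}$ suffices. In ultra-high dimensions the running time is $o(np)$, and for logistic regression we prove that its order is optimal.

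**Keywords:** Sure screening property; Identifiability margin; Cross-fitting; Sublinear time; Ultra-high dimensionality

## 1. INTRODUCTION

A genetic association study may record millions of features, many of them near copies of their neighbors. Few affect the response, and the analysis usually begins by discarding most of the others. Sure independence screening (SIS; Fan and Lv (2008)) does this with one pass over the $n\times p$ design, but it sees only marginal effects. Iterated SIS (Fan et al. (2009)) and forward regression (Wang (2009)) account for joint effects by making many passes.

Xu and Chen (2014) sought joint screening at a cost comparable to SIS. They proposed the sparse maximum likelihood estimator (SMLE), the best-fitting model of a given size $k$. They proved sure screening under a lower bound on sparse eigenvalues, when the smallest nonzero coefficient is of larger order than $k\sqrt{\log p/n}$. The SMLE itself is too costly to compute. Their guarantee for iterative hard thresholding (IHT) relies on a LASSO start and a restricted eigenvalue condition, and their evidence on speed is numerical.

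Later work lowered the required signal to $\sqrt{\log p/n}$ for concave penalties and forward-backward methods (Zhang (2010), Zhang (2011a), Liu et al. (2014), Fan et al. (2018)). These results assume sparse eigenvalue bounds, which fail once two irrelevant columns coincide. The LASSO tolerates such duplicates, but needs the irrepresentable condition for selection (Wainwright (2009b)). Best subset selection with known $q$ needs only an identifiability margin (Shen et al. (2012), Guo et al. (2020)). Guo et al. studied IHT under that margin, following Jain et al. (2014), but their model size grows with the square of a restricted condition number. Forward selection has guarantees of good fit under weak assumptions (Das and Kempe (2011)). We show, however, that good fit does not imply sure screening at the minimax signal strength. Methods that read only part of the design have been analyzed under two-sided eigenvalue bounds (Murata and Suzuki (2018), Saad et al. (2020)).

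We introduce *cross-fitted forward screening* (CFS). It needs only an identifiability margin for models of size $O(q)$, and it runs faster than one pass of SIS. The main idea is to build the score from two independent sets of responses. One supplies the marginal statistics. The other supplies the current fit, and is consulted only along directions that have already been selected. The search over $p$ features therefore cannot steer the fit toward the noise.

Several ingredients are borrowed. Decreasing thresholds and random candidates come from Badanidiyuru and Vondrák (2014), Mirzasoleiman et al. (2015) and Khanna et al. (2017). The greedy progress bound is in the style of Shalev-Shwartz et al. (2010) and Zhang (2011b). Row sampling follows Clarkson et al. (2012), and the gain from sequential testing was shown for independent coordinates by Malloy and Nowak (2014). We split normal responses as in Rasines and Young (2023). The proofs use Gaussian conditioning as in Bolthausen (2014) and description length as in Dwork et al. (2015).

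Section 2 states the model and the margin, and Section 3 presents the algorithm. Sections 4 and 5 treat screening and selection. Section 6 gives lower bounds, and Section 7 concludes. All proofs are collected in the Appendix.

## 2. MODEL SETTING AND IDENTIFIABILITY

The design $X=(x_{ij})$ is fixed, with columns $X_1,\dots,X_p$, and $3\le n\le p\le e^n$. The responses are independent with densities
$$\exp\{\theta_i^*y-b(\theta_i^*)+c_0(y)\},\qquad \theta^*=X\beta^*.$$
Write $\mu^*=b'(\theta^*)$, where functions act on vectors by coordinates. Let $s^*$ be the support of $\beta^*$, let $q=|s^*|\ge1$, and let $a=\min_{j\in s^*}|\beta_j^*|$. We consider two settings.

**N.** The normal model $y=\theta^*+\epsilon$, with $\epsilon\sim N(0,I)$ and $\|X_j\|_2^2\le n$.

**G.** Any nondegenerate family, with $|x_{ij}|\le1$ and all $\theta_i^*$ in a known compact interval $J$ interior to the natural parameter space. We take $n$ even.

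In setting G, let $B$ be the twice continuously differentiable function that equals $b$ on $J$ and is quadratic on each side of $J$. Then
$$0<v\le B''\le V<\infty,\qquad v=\min_Jb'',\quad V=\max_Jb''.$$
In setting N, let $B(\theta)=\theta^2/2$ and $v=V=1$. Unspecified constants depend only on the family and $J$, unless stated otherwise.

Models are fitted on $N$ *fitting rows*. In setting N these are all the rows. In setting G we pair the rows and choose one from each pair by a fair coin, so $N=n/2$. On the fitting rows, put $\langle f,g\rangle=N^{-1}\sum_if_ig_i$, with norm $\|\cdot\|_N$. Let $P_s$ be the projection onto the span of the columns in $s$, restricted to those rows.

Our design assumption, for some $0<c\le1$, is the following.

**M$(c,k)$.** Every model $s$ with $|s|\le k$ satisfies
$$\|(I-P_s)\theta^*\|_N^2\ \ge\ c\sum_{j\in s^*\setminus s}\beta_j^{*2}.\tag{1}$$

When the nonzero coefficients have equal size, (1) says that each omitted feature costs at least $ca^2$ in fit. This is a margin of the kind used by Shen et al. (2012) and Guo et al. (2020). A lower bound $c$ on sparse eigenvalues of order $k+q$ implies (1). The converse fails, because (1) concerns only the vector $\theta^*$ and is unchanged when irrelevant columns are duplicated. If the rows are an i.i.d. sample, the condition in setting G is simply (1) for a sample of size $n/2$.

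## 3. THE CROSS-FITTED SCORE AND THE CFS ALGORITHM

The algorithm maintains a model $s$, a fit $\hat\theta$ and a vector $r\in\mathbb R^n$. The score of feature $j$ is $\hat g_j=X_j^Tr/n$.

In setting N, draw independent $z_1,z_2,z_3\sim N(0,I)$ with average $\bar z$. Add $\sqrt3(z_l-\bar z)$ to $y$ for $l=1,2,3$. This gives independent vectors $y',y'',y'''\sim N(\theta^*,3I)$. Set
$$\hat\theta=P_sy'',\qquad r=y'-\hat\theta.\tag{2}$$
The third copy is reserved for Section 5.

In setting G, let $y''$ contain the responses on the fitting rows. Let $e_1,e_2,\dots$ be the Euclidean Gram–Schmidt vectors of the selected columns on those rows, in order of selection. Round $e_t^Ty''$ to the nearest integer $m_t$, and put $\tilde y=\sum_tm_te_t$. Compute by gradient descent a vector $\hat\theta$ in the span of $s$ that is within Euclidean distance 1 of the minimizer of $\sum_iB(\theta_i)-\tilde y^T\theta$ on that span. Set
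$$r_i=\begin{cases}-2B'(\hat\theta_i),& i\text{ a fitting row},\\ 2y_i,&\text{otherwise}.\end{cases}\tag{3}$$
The score thus compares a marginal statistic from one half of the sample with its fitted value on the other half.

Most scores need not be computed exactly. Put $\sigma_r^2=\|r\|_2^2/n$, and draw a row $i$ with probability $r_i^2/\|r\|_2^2$. Then $\sigma_r^2x_{ij}/r_i$ has mean $\hat g_j$ and variance at most $\sigma_r^2$.

**Test of feature $j$ at threshold $u$.** Reject if $r=0$. Otherwise, for $l=0,1,\dots$, let $n_l=8^l\lceil256\sigma_r^2/u^2\rceil$.

- If $n_l\ge n$, compute $\hat g_j$. Accept if $|\hat g_j|>u$, and reject otherwise.
- If $n_l<n$, average $n_l$ fresh draws. Reject if the absolute average is at most $u(1+2^{-l})$, and go to the next level otherwise.

**CFS with parameters $(\lambda,R,k)$.**

1. Start with $s=\emptyset$ and $\hat\theta=0$. Let $H\ge1$ be the least integer with $2^H\lambda\ge\sigma_r$, and put $u_h=2^{H-h}\lambda$.
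2. In each stage $h=1,\dots,H$, repeat the following step $Rp$ times. Draw $j$ uniformly from $\{1,\dots,p\}$. If $j\notin s$, test it at threshold $u_h$. If it is accepted, add it to $s$ and update $\hat\theta$ and $r$.
3. Return the final model $\hat s$. Halt early if $|s|=k$, or if an accepted column already lies in the span of $s$.

We charge unit cost for reading an entry, drawing a random number, evaluating $B'$, or doing an arithmetic operation. After each update, $O(n)$ preparation allows rows to be drawn in constant time (Vose (1991)).

To state what the algorithm achieves, define the noiseless loss
$$D(\theta)=N^{-1}\sum_i\{B(\theta_i)-B(\theta_i^*)-\mu_i^*(\theta_i-\theta_i^*)\}.$$
Let $\theta_s$ minimize $D$ on the span of $s$, and put
$$D(s)=D(\theta_s),\qquad g_j(s)=\langle X_j,\mu^*-B'(\theta_s)\rangle.$$
Call a run *accurate* if $\max_j|\hat g_j-g_j(s)|\le\lambda/2$ in every state it visits. Let $\kappa=V/(vc)$.

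**Theorem 1.** *Fix the data, together with the split or the added noise. Suppose that M$(c,k)$ holds, $k\ge2100\kappa q$ and $\lambda\le vca/8$. Outside an event of probability at most $512q\,e^{-R/(2\kappa)}$, every accurate run satisfies*
$$s^*\subset\hat s\quad\text{and}\quad|\hat s|<2100\kappa q.\tag{4}$$
*With or without these assumptions, the expected cost of all tests is $O\{Rp(1+\bar\sigma^2/\lambda^2)+nk\}$, where $\bar\sigma$ bounds $\sigma_r$ over all possible states.*

On the event (4) the cap $k$ is never reached, so a larger cap would give the same output.

## 4. SURE SCREENING OF CFS

It remains to show that runs are accurate. For ordinary forward selection the score error contains $X_j^TP_s\epsilon/n$, where $s$ was chosen by looking at $\epsilon$. A union bound over models controls this term only at order $\sqrt{k\log p/n}$. With the score (2), the corresponding term is a martingale.

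From now on, fix $0<\alpha<1$ and take an integer $R\ge2\kappa\log(512q/\alpha)$.

**Theorem 2.** *In setting N, suppose that M$(c,k)$ holds with $k\ge2100q/c$, and that*
$$14\sqrt{\log p/n}\ \le\ \lambda\ \le\ ca/8.$$
*Then (4) holds with probability at least $1-\alpha-4/p$. The expected running time is*
$$O\{Rp(1+\|\theta^*\|_N^2)\lambda^{-2}+nk^2\}.$$

Thus $a\ge112\,c^{-1}\sqrt{\log p/n}$ suffices, whatever the value of $q$. Suppose that $c$, $\alpha$ and $\|\theta^*\|_N$ are of constant order, and take the smallest permitted $R$. The choice $\lambda=14\sqrt{\log p/n}$ requires no knowledge of $a$, and its cost is
$$O\left(np\,\frac{\log(2q)}{\log p}+nk^2\right).$$
For $k\le n$, this is $o(np)$ whenever $\log p/\log n\to\infty$.

**Theorem 3.** *In setting G there are constants $C_0$ and $C_1$ with the following property. Suppose that the random split satisfies M$(c,k)$ with probability at least $1-\pi$, that $k\ge2100\kappa q$, and that*
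$$C_0\sqrt{\frac{\log p+k\log^2n}{n}}\ \le\ \lambda\ \le\ vca/8.\tag{5}$$
*Then (4) holds with probability at least $1-\alpha-\pi-C_1/n$. The expected running time is $O(Rp\lambda^{-2}+nk^2\log n)$.*

The requirement on $na^2$ falls from the product $k^2\log p$ in Xu and Chen (2014) to the sum $\log p+k\log^2n$. For a direct comparison, recall what their conditions T1–T4 provide. The entries are bounded, $\log p=O(n^m)$, $a\ge w_1n^{-\tau_1}$ and $k\le w_2n^{\tau_2}$. Also, on every model of size at most $2k$ containing $s^*$, the average Fisher information at $\beta^*$ has eigenvalues at least $c_1$.

**Corollary 1.** *In setting G, assume T1–T4 with $\tau_1+\tau_2<(1-m)/2$. Let $C$ be a sufficiently large constant, which may also depend on $c_1$, and suppose that $k\ge Cq$. Take $R=\lceil C\log n\rceil$ and the smallest $\lambda$ in (5). Then $P(s^*\subset\hat s)\to1$, and the expected running time is $o(np)$ if $k^2\log n=o(p)$.*

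So, once $k\ge Cq$, the guarantee proved for the exact SMLE is available for less than the cost of reading the design. Under the margin alone, CFS succeeds where the exact SMLE fails.

**Proposition 1.** *There is a constant $c_2>0$ with the following property. Let $k\to\infty$ with $3k\le n$. There are designs in setting N with $q=1$ that satisfy M$(1,k)$, on which the SMLE of size $k$ omits the relevant feature with probability tending to one whenever $a^2\le c_2k/n$.*

When $k/\log p\to\infty$, these signals can be far above the level in Theorem 2. An argument through goodness of fit, such as that of Guo et al. (2020, Section 2.2), must therefore ask for a margin per omitted feature that grows with $k$.

## 5. THE SCREENING-BASED SELECTION PROCEDURE

The set $\hat s$ can contain highly collinear irrelevant features, so large fitted coefficients need not indicate relevance. We ask instead whether a feature can be removed without changing the fit. Let $\tilde\theta=P_{\hat s}y'''$ in setting N, and let $\tilde\theta$ be the final $\hat\theta$ in setting G. Define
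$$\tilde s=\{j\in\hat s:\ \|(I-P_{\hat s\setminus\{j\}})\tilde\theta\|_N>\lambda/V\}.$$
One inversion of the Gram matrix of $\hat s$ gives all these distances, at cost $O(nk^2)$.

**Theorem 4.** *Under the conditions of Theorem 2, $P(\tilde s=s^*)\ge1-\alpha-6/p$. Under those of Theorem 3, $P(\tilde s=s^*)\ge1-\alpha-\pi-C_1/n$.*

In the normal model, exact recovery requires $a$ of order $\sqrt{\log(p-q)/n}$ even for independent features (Wainwright (2009a)). For fixed $c$, Theorem 4 therefore attains the minimax order. It does not conflict with the computational barrier of Gao and Aragam (2025), since we require the margin for models of size a multiple of $q/c$.

## 6. LOWER BOUNDS ON SIGNAL STRENGTH AND COST

Let $\mathcal P$ be the class of logistic regression problems with the following properties:

- $x_{ij}=\pm1$ and $|\theta_i^*|\le1$;
- exactly $q$ coefficients are nonzero, and each equals $a$;
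- every principal submatrix of $X^TX/n$ of order at most $2k$ has eigenvalues in $[1/2,3/2]$.

**Theorem 5.** *Suppose that $q\le k$, $k^2\log p=o(n)$ and $qa^2\log n\to0$. Consider any randomized procedure that knows $q$, $a$ and $y$, adaptively reads at most $T$ entries of $X$, and returns at most $K\le p/12$ features. Then*
$$\min_{\mathcal P}P(s^*\subset\hat s)\le\min\left[\sqrt{\frac{2K}p}\,e^{na^2/8},\ \exp\left\{-\frac q4e^{-3Ta^2/(2p)}\right\}\right]+o(1).$$

For $K\le\sqrt p$, the first bound rules out sure screening when $a^2\le\log p/n$. For $q\to\infty$, the second rules it out when $T\le p\log q/(3a^2)$. By Markov's inequality, the same order is necessary for the expected number of entries read.

Now let $k$ be a large multiple of $q$, with $q\to\infty$ and $q\log^2n=O(\log p)$. The proof of Corollary 1 shows that M$(1/4,k)$ holds on $\mathcal P$ with probability tending to one. Apply Theorem 3 with $\lambda=vca/8$ and $\alpha=1/q$. It follows that the critical signal has order $\sqrt{\log p/n}$. Above a constant multiple of that level, the least expected running time of sure screening has exact order
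$$p\,a^{-2}\log q.$$
The lower bound uses nearly independent features, while the upper bound needs only (1). In this regime, joint effects and collinearity cost at most a constant factor in both signal and time.

## 7. SUMMARY AND CONCLUSIONS

An identifiability margin is enough for sure screening and exact selection in less time than one pass over the design. Separating the responses that drive the search from those that determine the fit removes the factor $k$ that otherwise multiplies $\log p$.

Some gaps remain. Outside the normal model, we attain the minimax signal order only when $q\log^2n=O(\log p)$, and the margin must hold on the fitting half. Our required signal is proportional to $c^{-1}$, compared with $c^{-1/2}$ for best subset selection with known $q$. The construction (2) uses the known noise variance. The lower bound on time is proved for logistic regression only. We have not optimized the constants or studied numerical performance.

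## APPENDIX: PROOFS

We begin with the sequential test.

**Lemma 1.** *The test accepts only if $|\hat g_j|>u$. It accepts with probability at least $7/8$ if $|\hat g_j|\ge3u$. The expected number of entries it reads is at most $17n_0+4nP(\text{accept})$.*

*Proof.* The first claim holds by construction. By Chebyshev's inequality, the average at level $l$ differs from $\hat g_j$ by at least $u2^{-l}/4$ with probability at most $2^{-l}/16$. Summing over $l$ proves the second claim.

Let $l_0$ be the least $l$ with $|\hat g_j|>u(1+\frac342^{-l})$, or infinity if there is none. Each level $l<l_0$ is passed with probability at most $1/16$. The levels up to $l_0+1$ therefore have expected cost at most
$$n_0+n_0\sum_{l\ge1}8^l16^{1-l}=17n_0.$$
For $l>l_0$ we have $|\hat g_j|>u(1+\frac322^{-l})$. A test that reaches level $l_0+1$ thus accepts with conditional probability at least $7/8$. No test reads more than $3n$ entries, so the remaining levels contribute at most $(8/7)\,3nP(\text{accept})$. ∎

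### Proof of Theorem 1 (progress and cost of CFS)

Put $\gamma=vc$. We first record two inequalities for $|s|\le k$. Moving from $\theta_s$ by $g_j(s)X_j/V$ and using $\|X_j\|_N\le1$ gives
$$D(s)-D(s\cup\{j\})\ge g_j(s)^2/(2V).\tag{6}$$

The vector $\mu^*-B'(\theta_s)$ is orthogonal to the span of $s$. Strong convexity, $D(\theta^*)=0$ and (1) give
$$D(s)\le\langle\mu^*-B'(\theta_s),\theta^*-\theta_s\rangle-\frac v2\|\theta^*-\theta_s\|_N^2\le\sum_{j\in s^*\setminus s}\left\{g_j(s)\beta_j^*-\frac\gamma2\beta_j^{*2}\right\}.$$
Hence, for every $u>0$,
$$D(s)\le F(u)+\frac1{2\gamma}\sum_{j\in s^*\setminus s:\ |g_j(s)|\ge4u}g_j(s)^2,\qquad F(u)=\sum_{j\in s^*}\left(4u|\beta_j^*|-\frac\gamma2\beta_j^{*2}\right)_+.\tag{7}$$
The $j$th term of $F(u)$ vanishes unless $u>\gamma|\beta_j^*|/8$. So $F(u_H)=F(\lambda)=0$, and summing a geometric series gives
$$\sum_{h=0}^H\frac{F(u_h)}{u_h^2}\le\sum_{j\in s^*}\ \sum_{h:\,u_h>\gamma|\beta_j^*|/8}\frac{4|\beta_j^*|}{u_h}\le\frac{64q}\gamma.\tag{8}$$

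*Contraction.* Call the run *live* while all its states have been accurate and it has not halted early. Let $Z=D(s)$ while it is live, and $Z=0$ afterwards. Then $Z$ never increases.

Consider a live state in stage $h$ with $\Delta=Z-F(u_h)>0$. Any $j$ with $|g_j(s)|\ge4u_h$ has $|\hat g_j|\ge3u_h$. It is drawn and accepted at the next step with probability at least $1/(2p)$. By (6) and (7), the expected decrease of $(Z-F(u_h))_+$ is at least
$$\frac1{2p}\sum_{j\in s^*\setminus s:\ |g_j(s)|\ge4u_h}\min\left\{\frac{g_j(s)^2}{2V},\Delta\right\}\ge\frac1{2p}\min\left\{\frac\Delta\kappa,\Delta\right\}=\frac\Delta{2\kappa p}.$$

Let $Z_h$ be the value of $Z$ after stage $h$, with $Z_0$ its initial value. Put $U_h=(Z_h-F(u_h))_+$ and $\rho=e^{-R/(2\kappa)}$. Iterating over the $Rp$ steps of the stage yields
$$EU_h\le\rho\,EZ_{h-1}\le\rho\{F(u_{h-1})+EU_{h-1}\}.$$
If the initial state is live, then $|g_j(\emptyset)|\le\sigma_r+\lambda/2<4u_0$. So (7) gives $U_0=0$, which also holds if that state is not live.

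Set $W=\sum_{h=1}^HU_h/u_h^2$. By (8), $EW\le4\rho(64q/\gamma+EW)$. We may assume $\rho\le1/8$, since otherwise the claimed bound exceeds one. Then $EW\le512q\rho/\gamma$, and
$$P(W\ge1/\gamma)\le512q\rho.$$

*Size and coverage.* Suppose that the run is accurate and $W<1/\gamma$. A feature accepted in stage $h$ has $|g_j(s)|>u_h/2$. It therefore lies outside the current span, and by (6) it lowers $D$ by at least $u_h^2/(8V)$. Since $D\ge0$, the number of acceptances is at most
$$\sum_{h=1}^H\frac{8VZ_{h-1}}{u_h^2}\le32V\left(\frac{64q}\gamma+W\right)\le2080\kappa q<k.$$
The run thus remains live to the end, and
$$D(\hat s)=U_H<\lambda^2/\gamma\le\gamma a^2/64.$$
A model of size at most $k$ that omits a relevant feature has $D(s)\ge(v/2)\|\theta_s-\theta^*\|_N^2\ge\gamma a^2/2$. This proves (4).

*Cost.* Every run has at most $k$ acceptances. Summing Lemma 1 over all steps bounds the expected cost by a constant times
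$$Rp\sum_{h=1}^H(1+\bar\sigma^2/u_h^2)+nk.$$
The sum is $O(1+\bar\sigma^2/\lambda^2)$. ∎

### Proof of Theorem 2 (sure screening in the normal model)

Write $\epsilon'=y'-\theta^*$ and $\epsilon''=y''-\theta^*$. Here $\theta_s=P_s\theta^*$, so
$$\hat g_j-g_j(s)=n^{-1}X_j^T\epsilon'-n^{-1}X_j^TP_s\epsilon''.\tag{9}$$

Condition on $y'$ and on the random numbers used to draw features and rows. These are independent of $\epsilon''$. Let $e_1,e_2,\dots$ be the Gram–Schmidt vectors of the selected columns. After the run ends, complete them to an orthonormal basis by a fixed rule. Put $\xi_t=e_t^T\epsilon''$.

Before its $t$th selection, the algorithm has used $y''$ only through its projection on $e_1,\dots,e_{t-1}$. Hence $e_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. By induction, given those variables, the projection of $\epsilon''$ on the orthogonal complement of $e_1,\dots,e_{t-1}$ is centered normal with covariance $3I$ on that complement. In particular, $\xi_t$ is conditionally $N(0,3)$.

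For each $j$, the process
$$M_t=\sum_{i\le t}(X_j^Te_i)\xi_i$$
takes every value of $X_j^TP_s\epsilon''$ met during the run. For each real $\omega$,
$$\exp\Big\{\omega M_t-\frac{3\omega^2}2\sum_{i\le t}(X_j^Te_i)^2\Big\}$$
is a martingale of mean one. Bessel's inequality gives $\sum_i(X_j^Te_i)^2\le n$. The maximal inequality, optimized over $\omega$, now yields
$$P\Big(\max_t|M_t|>n\lambda/4\Big)\le2e^{-n\lambda^2/96}.$$

The same bound holds for $|X_j^T\epsilon'|$. By (9), the run is inaccurate with probability at most $4pe^{-n\lambda^2/96}\le4/p$. Theorem 1 gives (4).

For the running time, take $\bar\sigma=\|y'\|_N+\|y''\|_N$. Its second moment is $O(1+\|\theta^*\|_N^2)$. Applying (1) to $s=\emptyset$ gives $\lambda\le\|\theta^*\|_N$, which absorbs the term $Rp$. Each of the at most $k$ updates costs $O(nk)$. ∎

### Proof of Theorem 3 (sure screening in generalized linear models)

Put $\epsilon=y-\mu^*$. Since $J$ is compact and interior, there is a $t_0>0$ with $Ee^{t_0|\epsilon_i|}\le C$ for all $i$. Let $I_2$ be the fitting rows and $I_1$ the others. By (3),
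$$\hat g_j-g_j(s)=\frac1N\sum_{I_1}x_{ij}\epsilon_i+\frac1N\Big(\sum_{I_1}x_{ij}\mu_i^*-\sum_{I_2}x_{ij}\mu_i^*\Big)+\langle X_j,B'(\theta_s)-B'(\hat\theta)\rangle.\tag{10}$$
The first two terms do not depend on $s$. Apply Bernstein's inequality to the first, and Hoeffding's inequality over the coins to the second. With probability at least $1-C/p$, both are $O(\sqrt{\log p/n})$ uniformly in $j$.

For the last term, condition on the split, the responses in $I_1$ and the algorithm's random numbers. The model after $t$ selections is then a function of $m_1,\dots,m_{t-1}$. Let $\mathcal F$ consist of the models that can be reached when these integers have absolute value at most $n^2$. This family does not depend on $y''$, and $|\mathcal F|\le(4n^2)^k$. Every visited model belongs to $\mathcal F$ if $\|y''\|_2\le n^2-1$, which fails with probability $O(1/n)$.

On $I_2$, put $L=2t_0^{-1}\log n$ and
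$$\zeta_i=\epsilon_i1\{|\epsilon_i|\le L\}-E[\epsilon_i1\{|\epsilon_i|\le L\}].$$
We have $P(|\epsilon_i|>L)\le C/n^2$. By the Cauchy–Schwarz inequality, the subtracted mean is $O(1/n)$. Thus $\max_i|\epsilon_i-\zeta_i|\le C/n$ with probability $1-O(1/n)$.

Since $\epsilon_i^2/L\le|\epsilon_i|$ when $|\epsilon_i|\le L$, the $\zeta_i$ are independent centered sub-Gaussian variables with variance proxy $C\log n$. A $1/2$-net of the unit sphere in the span of a fixed $s\in\mathcal F$ gives
$$P\{\|P_s\zeta\|_2^2>C(k+x)\log n\}\le e^{-x}.$$
Take $x=\log(n|\mathcal F|)$ and sum over $\mathcal F$. With probability $1-O(1/n)$, every visited model has $\|P_s\epsilon\|_2\le C\sqrt k\log n$.

The problems defining $\hat\theta$ and $\theta_s$ differ only in their linear terms, which are $\tilde y$ and $P_s\mu^*$. Strong convexity therefore gives
$$\|\hat\theta-\theta_s\|_2\le1+v^{-1}\big(\|P_s\epsilon\|_2+\sqrt k/2\big)\le C\sqrt k\log n.$$
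For large $C_0$, every visited state thus satisfies
$$\|\hat\theta-\theta_s\|_N\le\lambda/(4V).\tag{11}$$
The last term of (10) is then at most $\lambda/4$ in absolute value, and so is the sum of the first two. The run is accurate, and Theorem 1 applies whenever the split satisfies M$(c,k)$.

In every state, strong convexity gives $\|\hat\theta\|_2\le C(\sqrt n+\|y\|_2)$. So we may take $\bar\sigma=C(1+\|y\|_2/\sqrt n)$, which has bounded second moment. Also $\lambda\le v\|\theta^*\|_N\le C$ by (1).

In the coordinates $e_t$, the fitting problem has condition number at most $V/v$. Start gradient descent at zero and stop when the gradient norm is at most $v$. This uses $y''$ only through the $m_t$, and takes $O\{\log(n+\|y\|_2)\}$ iterations of cost $O(nk)$. There are at most $k$ fits, which gives the stated time. ∎

### Proof of Corollary 1

The average Fisher information on a model $s$ is at most $VX_s^TX_s/n$ in the positive semidefinite order. So T3 bounds the eigenvalues of $X_s^TX_s/n$ below by $c_1/V$ when $s\supset s^*$ and $|s|\le2k$.

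By Hoeffding's inequality over the coins, with probability $1-O(1/p)$ the normalized Gram matrices of the fitting rows and of all rows differ by $O(\sqrt{\log p/n})$ in every entry. On blocks of order at most $2k$, they then differ in operator norm by $O(k\sqrt{\log p/n})=o(1)$. Hence M$(c,k)$ holds with $c=\min\{1,c_1/(2V)\}$ and $\pi\to0$.

The exponent condition gives $\lambda=o(a)$ and $q\le n$ for large $n$. Apply Theorem 3 with $\alpha=1/n$. Finally, $Rp\lambda^{-2}=O(np/\log n)$. ∎

### Proof of Proposition 1 (failure of the SMLE)

We use the random subspace form of the theorem of Kashin (1977). For an absolute constant $C$, a standard Gaussian $(k-1)\times2k$ matrix $A$ satisfies, with probability tending to one,
$$\|w\|_2\le Ck^{-1/2}\|w\|_1\quad\text{for all }w\in\ker A.$$
Fix such a matrix in which every $k-1$ columns are independent.

Choose orthogonal subspaces $E\cong\mathbb R^{k-1}$ and $E'\cong\mathbb R^{2k}$ of $\mathbb R^n$. Let the relevant column have norm $\sqrt n$ and be orthogonal to both. Take $2k$ irrelevant columns proportional to $(A_j,\eta f_j)\in E\oplus E'$, where the $f_j$ are the coordinate vectors of $E'$. Fill the design with copies of these columns. Then M$(1,k)$ holds.

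As $\eta\to0$, the span of at most $k-1$ irrelevant columns tends to a subspace of $E$. The span of $k$ distinct ones tends to $E\oplus\mathrm{span}(w)$, where $w\in\ker A$ is nonzero and supported on those columns. Choose $\eta>0$ so that all these projections are within $n^{-2}$ of their limits. The explained sums of squares are then within $o_p(1)$ of their limiting values.

Let $y_E$ and $\zeta$ be the components of $y$ in $E$ and $E'$, and let $z$ be the projection of $\zeta$ on $\ker A$. Then $\|z\|_2^2\sim\chi^2_{k+1}$. With probability tending to one,
$$\max\{\zeta^Tw:\ w\in\ker A,\ \|w\|_1\le1\}\ge\frac{\|z\|_2^2}{\|z\|_1}\ge\frac{\|z\|_2}{\sqrt{2k}}\ge\frac12.$$
The maximum is attained at an extreme point $w$. It has at most $k$ nonzero entries, since otherwise it could be perturbed in both directions while preserving $Aw=0$ and $\|w\|_1$. Also $(\zeta^Tw)^2/\|w\|_2^2\ge k/(4C^2)$.

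Some model of $k$ irrelevant features therefore explains at least $\|y_E\|_2^2+k/(4C^2)-o_p(1)$. A model of size at most $k$ containing the relevant feature explains at most $\|y_E\|_2^2+\{\sqrt n\,a+O_p(1)\}^2+o_p(1)$. Take $c_2=1/(8C^2)$. ∎

### Proof of Theorem 4 (exact selection)

Suppose that $s^*\subset\hat s$. For $j\in\hat s$, the distance $\|(I-P_{\hat s\setminus\{j\}})\theta^*\|_N$ is zero if $j\notin s^*$. If $j\in s^*$, then by (1) it is at least $\sqrt c\,a\ge8\lambda/V$. It suffices to show that replacing $\theta^*$ by $\tilde\theta$ changes each distance by at most $\lambda/V$.

In setting G this follows from (11), because $\theta_{\hat s}=\theta^*$.

In setting N, the change is at most $\|(P_{\hat s}-P_{\hat s\setminus\{j\}})(y'''-\theta^*)\|_N$. The projection has rank one and is independent of $y'''$. Some change exceeds $\lambda$ with probability at most $2pe^{-n\lambda^2/6}\le2/p$. ∎

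### Proof of Theorem 5 (lower bounds)

Choose $s^*$ uniformly among sets of size $q$, and let the $y_i$ be independent fair binary variables. Put $\delta=\tanh(a/2)$ and $x_{ij}=(2y_i-1)\xi_{ij}$. Given $s^*$ and $y$, the $\xi_{ij}$ are independent signs with mean $\delta$ for $j\in s^*$ and mean zero otherwise. By Bayes' formula, $y$ given $(X,s^*)$ follows the logistic model with coefficient $a$ on $s^*$.

By Hoeffding's inequality, with probability tending to one,
$$\max_i|\theta_i^*|\le a(q\delta+2\sqrt{q\log n})=o(1),$$
and each entry of $X^TX/n$ is within $O(\sqrt{\log p/n})$ of its mean given $s^*$. That mean matrix is within $q\delta^2=o(1)$ of the identity in operator norm. The random problem thus lies in $\mathcal P$ with probability $1-o(1)$. It suffices to bound the average probability of success.

*First bound.* Reveal all of $X$ and $q-1$ randomly chosen relevant features. The last one is uniform among the other $p'=p-q+1$ columns. Let $E_0$ refer to the law under which these columns are all irrelevant, and put $\Lambda_j=\prod_i(1+\delta\xi_{ij})$. By the Cauchy–Schwarz inequality, the probability of success is at most
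$$\frac1{p'}E_0\sum_j\Lambda_j1\{j\in\hat s\}\le\sqrt{K/p'}\,(1+\delta^2)^{n/2}\le\sqrt{2K/p}\,e^{na^2/8}.$$

*Second bound.* The signs within a column are i.i.d. and independent of $y$. We may therefore generate a sequence of signs for each column in advance, and reveal its next term whenever a new entry of that column is read.

Put $t=\lfloor12T/p\rfloor$. Let $Q_0$ and $Q_1$ be the laws of the first $t$ signs in an irrelevant and a relevant column. Let $Q$ be $Q_0$ conditioned on a nonnegative sum. On that event, $dQ_1/dQ_0\ge(1-\delta^2)^{t/2}\ge e^{-ta^2/8}$. As measures, therefore,
$$Q_0\ge\tfrac12Q,\qquad Q_1\ge\omega Q,\qquad\omega=\tfrac12e^{-ta^2/8}.$$
So we can mark irrelevant columns with probability $1/2$ and relevant ones with probability $\omega$, independently, in such a way that the first $t$ signs of every marked column have law $Q$.

Reveal the marks, the first $t$ signs of every column, and the identities of the unmarked relevant columns. The marked relevant columns, whose number is $Z\sim\mathrm{Bin}(q,\omega)$, then form a uniform subset of the marked columns. With probability $1-o(1)$, at least $p/3$ columns are marked.

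Say that a column is *probed* when more than $t$ of its entries have been read, or when it is returned. At most $T/(t+1)+K\le p/6$ columns are probed. Let each probe also reveal whether the column is relevant. The unprobed marked columns remain exchangeable after every probe. Given the revealed information, and when at least $p/3$ columns are marked, all $Z$ marked relevant columns are therefore probed with probability at most $2^{-Z}$. The probability of success is at most
$$E2^{-Z}+o(1)=(1-\omega/2)^q+o(1)\le\exp\left\{-\frac q4e^{-3Ta^2/(2p)}\right\}+o(1).\qquad∎$$
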